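# The number of copies needed for a quantum activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a quantum neural network exchange data stored in amplitudes. The perceptron of Maronese, Destri and Prati builds a degree-$d$ Taylor polynomial of an activation function from $d$ preparations of its input, in an amplitude suppressed by $2^{-d/2}$. Here we determine how many copies of the input are needed. The data are real vectors in the unit ball, stored next to a reference amplitude. Suppose that the activations are holomorphic and bounded by $B\ge1$ within distance $\rho\le1$ of $[-1,1]$. Then $O(B^2\rho^{-2}(m+\log(1/\varepsilon)))$ copies can be converted into $m$ copies of the output of a whole layer, within trace distance $\varepsilon$. There is no postselection and no dependence on the widths. For one hyperbolic tangent, sigmoid or sine neuron of gain $k\ge1$, and small $\varepsilon$, the optimal cost is $\Theta(k^2(m+\log(1/\varepsilon)))$, while measuring and re-preparing costs $\Omega(k^2/\varepsilon)$. A neuron has logarithmic cost if and only if its activation is analytic. For any fixed analytic network, every yield below the Fisher-information limit is attained with exponentially small error. All bounds count copies, not gates.

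## I. Introduction

A feed-forward network alternates inner products with nonlinear activation functions. On amplitude-encoded data the first operation is natural, while the second must consume several instances of the data.

Maronese, Destri and Prati [1] gave a construction for analytic activations $f$. Their circuit prepares the input $d$ times, obtains $(|0\rangle+z|1\rangle)^{\otimes d}$ on one branch, and rotates the Taylor polynomial of $f(z)$ into a single amplitude. It never inverts the preparation of the input, so it can be regarded as a protocol on *copies* of a state. This suits data received from another device or from an earlier layer. However, the useful amplitude carries a factor $2^{-d/2}$, and the method works only inside the disc of convergence at the origin.

Other approaches are of three kinds. The first uses singular value transformation [2–4], and extends to multilayer networks [5]. Its cost per layer is polylogarithmic in $1/\varepsilon$, but it needs the preparation circuit and its inverse.

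The second simulates those calls from copies, by density matrix exponentiation [6–8]. Renders, Damour, Cadet and Wang [9] recently studied nonlinear amplitude transformations in this way. A single exponentiation for constant time already costs order $1/\varepsilon$ copies [7].

The third is the quantum-to-quantum Bernoulli factory [10,11], which transforms copies exactly with postselection. It realizes precisely the rational functions, with a success probability that depends on the function. This excludes the usual activations.

Here we show that copies alone give logarithmic cost, for real data stored with a reference amplitude as in the controlled preparation of Ref. [1]. In this setting the dependence on $\varepsilon$ is exponentially better than that of density matrix exponentiation. The bound is independent of the widths. Moreover, the logarithm is *added* to the number of outputs, so it is not raised to a power when layers are composed. We prove matching lower bounds for the hyperbolic tangent, the sigmoid and the sine.

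Three other results are closely related. Yamaguchi, Mitsuhashi, Shitara and Tajima [12] found the conversion rate between group orbits of pure states at vanishing error. The threshold in our Theorem 2 has the same form, and we borrow their idea of estimating before converting. Our addition is the exponentially small error. Theorem 4 is a quantum counterpart of the theorem of Nacu and Peres [13] that links fast simulation of classical coins to analyticity. Separations in the dimension between coherent and measure-and-prepare protocols are studied in Ref. [14].

Section II fixes the model. Section III produces states that hold all the powers of the input. Section IV uses them to compute a layer, and Section V finds the optimal yield. Section VI gives the lower bounds, and Section VII concludes.

## II. Definitions and plan of the construction

For a vector $x$ let
$$\psi(x)=\frac{1\oplus x}{\sqrt{1+\|x\|^2}} .$$
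The first coordinate is the reference amplitude. For a number $z$, the state $\psi(z)$ is the normalized qubit $|0\rangle+z|1\rangle$ of Ref. [1]. One controlled preparation of the input state of Ref. [1], followed by projecting out its padding coordinate, gives $\psi(x)$ with probability at least $1/2$. Here $x=(\vec x,1)/\sqrt{N_{in}+1}$, so biases are absorbed into the weights.

Let $F$ map the closed unit ball of $\mathbb R^N$ to $\mathbb R^K$. We write $n(F,m,\varepsilon)$ for the least $n$ such that one channel maps $\psi(x)^{\otimes n}$ to within trace distance $\varepsilon$ of $\psi(F(x))^{\otimes m}$, for every $x$ in the ball. Measurements inside a channel can be deferred, and no outcome is postselected.

For $0<\rho\le1\le B$, a *$(B,\rho)$-layer* is a map
$$F_j(x)=(\alpha_j+v_j\cdot x)\,f_j(w_j\cdot x),\qquad j=1,\dots,K,$$
with the following properties:

- The $w_j$ are real and $\|w_j\|\le1$.
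- The real matrix $A$ with rows $(\alpha_j,v_j)$ has operator norm at most $1$.
- Each $f_j$ is real on $[-1,1]$, and is holomorphic with $|f_j|\le B$ on the complex $\rho$-neighbourhood of $[-1,1]$.

The choice $\alpha_j=K^{-1/2}$, $v_j=0$ gives a layer of the perceptrons of Ref. [1], encoded as input for the next layer. The choice $\alpha_j=0$, $v_j=w_j=e_j$, $f_j(z)=f(z)/z$ gives the entrywise map $x_j\mapsto f(x_j)$ when $f(0)=0$. A single neuron is the case $N=K=1$, $F(z)=f(z)$.

The construction has two steps. We first replace the truncated list $1,z,\dots,z^d$ by a state holding all powers, centred at a rough estimate of the input. Many such states can be made jointly at a constant cost each. We then sum the entire Taylor series with a bounded operator.

We repeatedly use one elementary fact. If a unit vector is within distance $\eta$ of a nonzero vector $\chi$, then its trace distance from $\chi/\|\chi\|$ is at most $\eta$.

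## III. Preparation of all the powers

Let $E$ be a finite-dimensional Hilbert space and let $0<R\le1$. For $\|u\|<R$ define
$$s(u)=\bigoplus_{j\ge0}(u/R)^{\otimes j}\in\bigoplus_{j\ge0}E^{\otimes j},\qquad \langle s(u),s(u')\rangle=\frac1{1-\langle u,u'\rangle/R^2}.$$
These are the kernel vectors of the Drury–Arveson space [15].

**Lemma 1.** *Let $0<\delta\le1/2$ and define $\lambda>0$ by $2\lambda^2=e^{-48/\delta^2}$. Let $\nu\ge1$ and $0\le M\le(1-\delta)R^2\nu$ be integers. There are an isometry $W$ and vectors $\gamma(u)$ such that*
$$\big\|W\psi(u)^{\otimes\nu}-\gamma(u)\otimes s(u)^{\otimes M}\big\|\le2e^{-R^2\nu/2}\qquad\text{whenever }\|u\|\le\lambda R .$$

**Proof.** Put $a=R^{-2}$ and $J=\lfloor\delta^2R^2\nu/16\rfloor$, and write
$$(1+t)^\nu(1-at)^M=\sum_jc_jt^j .$$
We first show that $c_0,\dots,c_J$ are positive. Taking the logarithmic derivative gives
$$(j+1)c_{j+1}=\big(\nu-j+a(j-M)\big)c_j-a(\nu+M-j+1)c_{j-1}.$$
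As long as $c_j>0$, define $\sigma_j$ by $(j+1)c_{j+1}=(\nu-j-\sigma_j)c_j$. Then
$$\sigma_0=aM,\qquad \sigma_j=aM+\frac{aj\,(M+\sigma_{j-1})}{\nu-j+1-\sigma_{j-1}} .$$
Suppose that $j\le J$ and $0\le\sigma_{j-1}\le(1-\delta/2)\nu$. The denominator is at least $\delta\nu/4$, and the numerator is at most $(\delta^2\nu/16)(2\nu)$. Hence
$$0\le\sigma_j\le(1-\delta)\nu+\delta\nu/2=(1-\delta/2)\nu .$$
By induction $\nu-j-\sigma_j>0$ for all $j\le J$, which proves positivity.

Now set
$$\gamma(u)=(1+\|u\|^2)^{-\nu/2}\bigoplus_{j\le J}\sqrt{c_j}\,u^{\otimes j}.$$
For $j\le J$, the coefficient of $t^j$ in $\big(\sum_{i\le J}c_it^i\big)(1-at)^{-M}$ is $\binom\nu j$. In particular $c_j\le\binom\nu j$. It also follows that the components of tensor degree $j\le J$ of $\psi(u)^{\otimes\nu}$ and of $\gamma(u)\otimes s(u)^{\otimes M}$ have the same inner products as $u$ varies. Different degrees are orthogonal. An isometry therefore maps the first components to the second. Extend it to an isometry $W$ on the whole input space, enlarging the space of $\gamma$ if necessary.

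It remains to bound the components of degree above $J$. Their squared norms are at most the tails of power series in $t=\|u\|^2$ with nonnegative coefficients. Comparing with $t=R^2/2$, both tails are at most
$$(2\lambda^2)^{J+1}(1+R^2/2)^\nu\,2^M\le e^{-3R^2\nu}\,e^{R^2\nu/2}\,2^{R^2\nu}\le e^{-R^2\nu}.$$
The triangle inequality completes the proof. $\square$

## IV. Computation of a layer with analytic activations

Estimating $x$ would cost a number of copies that grows with $N$. We avoid this by working with Gram kernels, where only a few neurons need to be examined at a time.

A kernel is a function $G(x,x')$. It is *positive* if it is the Gram kernel of a family of vectors. Products of kernels are pointwise, and they preserve positivity. We use the factorization norm
$$\|G\|=\inf\Big\{\sup_x\|a(x)\|\,\sup_x\|b(x)\|\;:\;G(x,x')=\langle a(x),b(x')\rangle\Big\}.$$
It is submultiplicative, bounds every entry, and equals $\sup_xG(x,x)$ when $G$ is positive. If finitely many positive kernels $Q_j$ satisfy $\sum_jQ_j(x,x)\le1$, then
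$$\Big\|\sum_jQ_jG_j\Big\|\le\max_j\|G_j\| .\tag{1}$$
To see this, tensor a balanced factorization of $G_j$ with Gram vectors of $Q_j$ and take the direct sum over $j$.

The following lemma is a standard tool in state conversion [16,17]. We include its proof.

**Lemma 2.** *Let $\chi(x)$ be unit vectors in a finite-dimensional space $\mathcal H$, and let $\phi(x)\in\mathcal H'$. If their Gram kernels differ by at most $\Delta$ in norm, there is an isometry $V:\mathcal H\to\mathcal H'\oplus\mathcal H$ with $\|V\chi(x)-\phi(x)\oplus0\|^2\le\Delta$ for all $x$.*

**Proof.** Let $\mu$ be a finitely supported probability distribution. Let $X$ and $Y$ have columns $\sqrt{\mu_x}\chi(x)$ and $\sqrt{\mu_x}\phi(x)$. By Cauchy–Schwarz, $\|X^\dagger X-Y^\dagger Y\|_1\le\Delta$. Take polar decompositions $X=U_X|X|$ and $Y=U_Y|Y|$, and put $Z=U_YU_X^\dagger$. Then
$$\sum_x\mu_x\Big(1+\|\phi(x)\|^2-2\operatorname{Re}\langle\phi(x),Z\chi(x)\rangle\Big)=\big\||X|-|Y|\big\|_2^2\le\Delta .$$
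The last step is the Powers–Størmer inequality $\|S-S'\|_2^2\le\|S^2-S'^2\|_1$ for $S,S'\ge0$ [18].

The bracket is affine in $Z$, and the contractions form a weakly compact convex set. By the minimax theorem and compactness, one contraction $Z$ makes the bracket at most $\Delta$ for every $x$. For $V=Z\oplus(I-Z^\dagger Z)^{1/2}$, the bracket is the required squared distance. $\square$

Let $P(x,x')=\langle\psi(x),\psi(x')\rangle$ on the real unit ball, and let $\kappa=1/(4B^2)$.

**Lemma 3.** *For every integer $T\ge1$ there is $n_0=O(T/\rho^2)$, depending only on $T$ and $\rho$, with the following property. Let $r\le T$, and let $h_i(x)=f_i(w_i\cdot x)$ for $i=1,\dots,r$, with $f_i$ and $w_i$ as in a $(B,\rho)$-layer. Then*
$$P(x,x')^{n_0}\prod_{i=1}^r\big(1-\kappa\,h_i(x)h_i(x')\big)$$
*is within $3\cdot50^{-T}$ in norm of a positive kernel.*

**Proof.** Take $\lambda$ from Lemma 1 with $\delta=1/2$, and set
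$$R=\rho/8,\qquad\ell=\lambda R/4,\qquad\nu=\lceil12T/\ell^2\rceil,\qquad n_0=8\nu .$$
Let $E$ be the complex span of the $w_i$, of dimension $d\le T$. Let $y$ be the projection of $x$ onto $E$, which is real. We apply three operations to $\psi(x)^{\otimes n_0}$.

*Projection.* Test each copy for membership in $\mathbb C\oplus E$. Each passes independently with probability at least $1/2$, and is then in the state $\psi(y)$. By Hoeffding's inequality, at least $3\nu$ copies pass except with probability $e^{-\nu/4}$.

*Estimation.* Apply the covariant pure-state measurement [19] to $2\nu$ of these copies. Its outcome $\varphi$ has density $\binom{2\nu+d}{d}\mathcal F^{2\nu}$ with respect to the uniform measure, where $\mathcal F=|\langle\varphi,\psi(y)\rangle|^2$. Since $\int\mathcal F^p\,d\varphi=\binom{p+d}{d}^{-1}$,
$$\mathbb E\,\mathcal F^{-\nu}=\binom{2\nu+d}{d}\Big/\binom{\nu+d}{d}\le2^T .$$
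By Markov's inequality, $\varphi$ is within trace distance $\ell$ of $\psi(y)$ except with probability $2^Te^{-\ell^2\nu}$.

Round $\varphi$ to the nearest point $\psi(\hat y)$ of a finite $\ell$-net of the states $\psi(y')$, where $y'\in E$ is real and $\|y'\|\le1$. Let $o$ record the test results and $\hat y$. Call $o$ *good for $x$* if at least $3\nu$ copies passed and $\psi(\hat y)$ is within trace distance $3\ell$ of $\psi(y)$. This holds outside the two exceptional events.

*Recentring.* Choose a real orthogonal $O$ with $O\psi(\hat y)=1\oplus0$. For good $o$ we have $O\psi(y)=\psi(u)$ with $\|u\|\le4\ell=\lambda R$. Apply $O$ to each of $\nu$ further copies that passed, and then apply Lemma 1 with $M=r$.

Keeping all records makes these operations an isometry $V$. Let $a_o(x)$ be the unnormalized state of the other registers on outcome $o$, and define
$$\phi(x)=\bigoplus_{o\text{ good for }x}a_o(x)\otimes\gamma(u)\otimes s(u)^{\otimes r},$$
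where $u$ depends on $o$ and $x$. Then
$$\|V\psi(x)^{\otimes n_0}-\phi(x)\|^2\le e^{-\nu/4}+2^Te^{-\ell^2\nu}+4e^{-R^2\nu}\le6\cdot2^Te^{-12T}\le10^{-4T}.$$
So the Gram kernel $\Phi$ of $\phi$ satisfies $\|P^{n_0}-\Phi\|\le3\cdot100^{-T}$. Each factor $1-\kappa h_i(x)h_i(x')$ has norm at most $2$. It therefore suffices to show that $\Phi$ times their product is positive.

Fix $o$, and fix one of the functions $h(x)=f(w\cdot x)$. Put $\hat z=w\cdot\hat y\in[-1,1]$. When $o$ is good for $x$,
$$O^{\mathsf T}(1\oplus u)=(\beta+\zeta\cdot u)(1\oplus y),$$
where $\beta=(1+\|\hat y\|^2)^{-1/2}\ge2^{-1/2}$ and $\|\zeta\|\le1$. The functional $(-\hat z)\oplus w$ has norm at most $\sqrt2$ and annihilates $\psi(\hat y)$. Applying it to both sides gives
$$w\cdot x-\hat z=\frac{\xi\cdot u}{\beta+\zeta\cdot u},\qquad\|\xi\|\le\sqrt2 .$$
The quantities $\beta,\zeta,\xi$ do not depend on $x$.

Let $L_\xi$ contract the first tensor factor with $\xi$ and annihilate degree zero. Then $\|L_\xi\|\le\|\xi\|$ and $L_\xi s(u)=(\xi\cdot u/R)\,s(u)$. Hence
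$$D=RL_\xi(\beta+RL_\zeta)^{-1}$$
satisfies $\|D\|\le4R=\rho/2$ and $Ds(u)=(w\cdot x-\hat z)s(u)$. By Cauchy's estimates, the operator
$$H=\sum_{p\ge0}\frac{f^{(p)}(\hat z)}{p!}D^p$$
has $\|H\|\le2B$, and $Hs(u)=h(x)s(u)$. Consequently
$$\langle s(u),s(u')\rangle\big(1-\kappa h(x)h(x')\big)=\langle s(u),(I-\kappa H^\dagger H)s(u')\rangle$$
is positive on the set of inputs for which $o$ is good.

The contribution of $o$ to $\Phi$ is supported on that set. It is a positive kernel times $\langle s(u),s(u')\rangle^r$. Pair one of these $r$ factors with each $h_i$, and sum over $o$. $\square$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $(B,\rho)$-layer $F$ of any widths, every $m\ge1$ and every $0<\varepsilon\le1/2$,*
$$n(F,m,\varepsilon)\le C\,\frac{B^2}{\rho^2}\Big(m+\ln\frac1\varepsilon\Big).$$

**Proof.** Let $q_0(x)$ be the first coordinate of $\psi(x)$, and let $q_j(x)=(A\psi(x))_j$ for $j\ge1$. Define
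$$Q_j(x,x')=\tfrac12q_j(x)q_j(x')\quad(0\le j\le K),\qquad Q_*=P-\sum_{j=0}^KQ_j .$$
Since $\|A\|\le1$, all these kernels are positive. Put $h_0=1$, $h_*=0$ and $h_j(x)=f_j(w_j\cdot x)$. With sums that include the index $*$, split $P=P_++P_-$ as
$$P_+=\kappa\sum_jQ_j\,h_j(x)h_j(x'),\qquad P_-=\sum_jQ_j\big(1-\kappa h_j(x)h_j(x')\big).$$
The first part is the Gram kernel of $\sqrt{p(x)}\,\psi(F(x))$, where
$$p(x)=\frac\kappa2\,\frac{1+\|F(x)\|^2}{1+\|x\|^2},\qquad \frac1{16B^2}\le p(x)\le\frac14 .$$
It describes a successful attempt. The second part need not be positive, but Lemma 3 makes its powers nearly positive in the presence of additional copies.

Take $T=\lceil256B^2(m+\ln(3/\varepsilon))\rceil$ and the corresponding $n_0$. For $r\le T$, expand $P^{n_0}P_-^r$ over tuples $(j_1,\dots,j_r)$. The weights $Q_{j_1}\cdots Q_{j_r}$ are positive and sum to $P^r$. By Lemma 3 and Eq. (1), there is a positive $G_r$ with
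$$\|P^{n_0}P_-^r-G_r\|\le3\cdot50^{-T}.$$
The binomial theorem now gives
$$\Big\|P^{n_0+T}-\sum_{i=0}^T\binom TiP_+^iG_{T-i}\Big\|\le3\cdot25^{-T}\le e^{-T}.$$
If $g_r(x)$ are Gram vectors for $G_r$, the sum is the Gram kernel of
$$\phi(x)=\bigoplus_{i=0}^T\sqrt{\tbinom Ti\,p(x)^i}\;\psi(F(x))^{\otimes i}\otimes g_{T-i}(x).$$
By Lemma 2, an isometry sends $\psi(x)^{\otimes(n_0+T)}$ to within $e^{-T/2}$ of $\phi(x)$.

We have $|G_r(x,x)-(1-p(x))^r|\le3\cdot50^{-T}$ and $p(x)T\ge2m$. By the Chernoff bound, the blocks with $i<m$ have total squared norm at most
$$\Pr[\mathrm{Bin}(T,p(x))<m]+e^{-T}\le e^{-T/(128B^2)}+e^{-T}.$$
The remaining blocks form the tensor product of $\psi(F(x))^{\otimes m}$ with another vector.

The channel applies the isometry and tests for the blocks $i\ge m$. It outputs their first $m$ registers, or a fixed state if the test fails. Its error is at most $3e^{-T/(256B^2)}\le\varepsilon$, and it uses $n_0+T=O(T/\rho^2)$ copies. $\square$

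**Corollary 1.1.** *Let $F$ be a composition of $L$ $(B,\rho)$-layers, each mapping the unit ball into the unit ball. Then, for $m\ge1$ and $0<\varepsilon\le1/2$,*
$$n(F,m,\varepsilon)\le(2CB^2/\rho^2)^L\big(m+\ln(L/\varepsilon)\big).$$

**Proof.** Allow each layer an error $\varepsilon/L$ and work backwards. If a layer must deliver at most $m'$ copies, with $m'\ge\ln(L/\varepsilon)$, it needs at most $2CB^2\rho^{-2}m'$. The errors add. $\square$

The condition on the unit ball holds for perceptron layers with $|f_j|\le1$ on $[-1,1]$.

## V. Computation of the optimal yield

For a fixed network the constant multiplying $m$ can be found exactly. Let $F$ be nonconstant and real analytic on a neighbourhood of the unit ball. Regard $\psi(x)\mapsto\psi(F(x))$ as a map between real unit spheres, and let $\Lambda$ be the largest norm of its derivative over the ball. Thus $\Lambda^2$ is the largest ratio of output to input quantum Fisher information.

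**Theorem 2.** *For such $F$ and every $0<r<\Lambda^{-2}$, there are $c,C>0$, depending on $F$ and $r$, such that $n$ input copies can be converted into $\lfloor rn\rfloor$ output copies with error at most $Ce^{-cn}$. For $r>\Lambda^{-2}$, the error stays bounded away from zero as $n\to\infty$.*

**Proof.** Fix a small $\delta>0$ and the corresponding $\lambda$ of Lemma 1. Note that $\lambda^2\le\delta$.

*A local filter.* Fix $x_0$ in the ball. Choose real orthogonal maps sending $\psi(x_0)$ and $\psi(F(x_0))$ to $1\oplus0$. Near $x_0$ the task becomes $\psi(u)\mapsto\psi(g(u))$, where $g$ is holomorphic near $0$ and $g(0)=0$. The matrix $Z=Dg(0)/\Lambda$ is real, so it is a contraction over $\mathbb C$ as well as over $\mathbb R$.

For a large integer $q$ put $R=1/(\Lambda\sqrt q)$, and expand over multi-indices:
$$(1\oplus g(Rv))^{\otimes q}=\sum_\alpha G_\alpha v^\alpha .$$
There are orthonormal vectors $e_\alpha$ with $s(Rv)=\sum_\alpha\sqrt{\mu_\alpha}\,v^\alpha e_\alpha$, where $\mu_\alpha=|\alpha|!/\alpha!\ge1$. Define $\Gamma e_\alpha=G_\alpha/\sqrt{\mu_\alpha}$, and let $\Gamma$ vanish on the orthogonal complement. Then
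$$\Gamma s(u)=(1\oplus g(u))^{\otimes q}.$$

The number $\langle G_\alpha,G_\beta\rangle$ is the coefficient of $\bar v^\alpha v'^\beta$ in $(1+\langle g(Rv),g(Rv')\rangle)^q$. As $q\to\infty$, this function tends to $\exp\langle Zv,Zv'\rangle$ uniformly on the polydiscs of radius $2$. By Cauchy's estimates, the coefficients of the difference are at most $o(1)\,2^{-|\alpha|-|\beta|}$. Hence $\Gamma^\dagger\Gamma$ differs by $o(1)$ in Hilbert–Schmidt norm from the restriction of
$$\bigoplus_j(Z^\dagger Z)^{\otimes j}/j!$$
to the symmetric tensors. The latter operator has norm $1$.

Fix $q$ so that $R\le1$ and $\|\Gamma\|^2\le1+\delta$. For $\|u\|<\lambda R$, the Kraus operator $\Gamma/\sqrt{1+\delta}$ turns the normalized $s(u)$ into exactly $q$ outputs, with probability at least
$$(1-\lambda^2)/(1+\delta)\ge1-2\delta .$$

*Repetition.* Apply Lemma 1 with $\nu=\lfloor(1-\delta)n\rfloor$ and $M=\lfloor(1-\delta)R^2\nu\rfloor$, and filter the $M$ registers separately. On ideal registers at least $(1-3\delta)M$ filters succeed, except with probability $e^{-2\delta^2M}$. With exponentially small error, we therefore obtain at least
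$$(1-3\delta)(1-\delta)^2\,n/\Lambda^2-O(1)$$
outputs. This exceeds $rn$ when $\delta$ is small and $n$ is large.

*Choice of the centre.* The condition $\|u\|<\lambda R$ defines an open neighbourhood of $x_0$. Finitely many of these cover the ball, with a positive Lebesgue number. Each coordinate of $x$ is a ratio of two entries of the input density matrix, with denominator at least $1/2$. By Hoeffding's inequality, the unused $n-\nu\ge\delta n$ copies locate $x$ to any fixed accuracy with exponentially small failure probability. Use them first, to select a neighbourhood containing $x$.

*Converse.* If $r>\Lambda^{-2}$, choose $\Lambda'<\Lambda$ with $r\Lambda'^2>1$. For large $n$ there are two inputs at angle $n^{-1/2}$ whose outputs are at angle at least $\Lambda'n^{-1/2}$. The $n$-th tensor powers of states at angle $\theta$ have trace distance $(1-\cos^{2n}\theta)^{1/2}$. Channels contract trace distance, so
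$$2\varepsilon\ge(1-e^{-r\Lambda'^2})^{1/2}-(1-e^{-1})^{1/2}-o(1).$$
The right side has a positive limit. $\square$

## VI. Discussion

### A. Lower bounds on the number of copies

We use the two-constants theorem [20] in the following form. Let $\Omega\supset[-1,1]$ be a bounded Jordan domain. There is a continuous $\omega:\Omega\to(0,1]$, equal to $1$ on $[-1,1]$, such that
$$|D(u)|\le M_0^{\omega(u)}M_1^{1-\omega(u)}$$
whenever $D$ is holomorphic, $|D|\le M_1$ on $\Omega$, and $|D|\le M_0\le M_1$ on $[-1,1]$.

The density matrix of $\psi(z)$ continues holomorphically to $z\ne\pm i$ as
$$\sigma(z)=\frac1{1+z^2}\begin{pmatrix}1&z\\z&z^2\end{pmatrix},\qquad\|\sigma(z)\|_1=\frac{1+|z|^2}{|1+z^2|}\le1+\frac{2|z|^2}{|1+z^2|}.\tag{2}$$
Each entry of the output of a channel on $n$ copies has the form $\operatorname{tr}(X\sigma(z)^{\otimes n})$ with $\|X\|\le1$. It is therefore holomorphic and bounded by $\|\sigma(z)\|_1^n$.

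**Theorem 3.** *Let $f$ be the hyperbolic tangent, the sigmoid or the sine, and let $F(z)=f(kz)$ with $k\ge1$. There is an absolute $\varepsilon_0>0$ such that, for $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$n(F,m,\varepsilon)=\Theta\big(k^2(m+\ln(1/\varepsilon))\big),$$
*with absolute constants. A channel that measures all its copies and prepares its output from the classical result needs $\Omega(k^2/\varepsilon)$ copies, even for $m=1$.*

**Proof.** The three functions are bounded by $2$ on $|\operatorname{Im}u|\le1$. The upper bound is thus Theorem 1 with $B=2$ and $\rho=1/k$. We prove the two terms of the lower bound separately.

*Accuracy.* The equation $f(u_0)=i$ is solved, in the three cases respectively, by
$$u_0=i\pi/4,\qquad u_0=-\tfrac12\ln2+3\pi i/4,\qquad u_0=i\operatorname{arsinh}1 .$$
None of these points lies on the rays $\{iy:|y|\ge1\}$, which contain all the poles of $f$. Fix $\Omega$ containing $[-1,1]$ and $u_0$, with closure disjoint from the rays. By Eq. (2), $\|\sigma(u/k)\|_1\le e^{C/k^2}$ on $\Omega$, with $C$ independent of $k$.

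Let $p(z)$ be the probability of finding the first output qubit in $|0\rangle$, continued to complex $z$. Put
$$D(u)=1-(1+f(u)^2)\,p(u/k).$$
Then $|D|\le2\varepsilon$ on $[-1,1]$ and $|D|\le C'e^{Cn/k^2}$ on $\Omega$, whereas $D(u_0)=1$. Therefore
$$1\le(2\varepsilon)^{\omega(u_0)}\big(C'e^{Cn/k^2}\big)^{1-\omega(u_0)} .$$
For small $\varepsilon$ this gives $n=\Omega(k^2\ln(1/\varepsilon))$.

*Number of outputs.* Compare $z=0$ with $z=t/k$, where $0\le t\le1$. Since $f'>0$ on $[0,1]$, the outputs are at angle at least $c_1t$, for a constant $c_1>0$. The $n$-copy inputs are at trace distance at most $\sqrt n\,t/k$. For $t=m^{-1/2}$, the $m$-copy outputs are at trace distance at least $c_2=(1-e^{-c_1^2})^{1/2}$. If $\varepsilon\le c_2/4$, it follows that $n\ge c_2^2k^2m/4$.

*Measuring and preparing.* Take $m=1$ and $t=c_2k/(4\sqrt n)$, which is at most $1/2$ by the preceding bound. The two distributions of classical outcomes then share mass at least $1/2$. The infidelities of any state with two pure states at angle $\theta$ sum to at least $1-\cos\theta$. Infidelity with a pure state is affine in the prepared state and is at most the trace distance. Hence
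$$2\varepsilon\ge\tfrac12(1-\cos c_1t)=\Omega(k^2/n).\qquad\square$$

Analyticity enters Ref. [1] because a Taylor series is used. It is in fact necessary for any method of logarithmic cost.

**Theorem 4.** *A function $f:[-1,1]\to\mathbb R$ satisfies $n(f,1,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$ if and only if it extends holomorphically to a neighbourhood of $[-1,1]$.*

**Proof.** Sufficiency follows from Theorem 1. For necessity, let $\tau_j(z)$ be the output of a channel with error $e^{-j}$ on $O(j)$ copies. By Eq. (2), its entries are bounded by $e^{Cj}$ on the $\tfrac12$-neighbourhood $\Omega$ of $[-1,1]$. The entries of $\tau_{j+1}-\tau_j$ are $O(e^{-j})$ on $[-1,1]$.

Since $\omega$ tends to $1$ near the interval, the two-constants theorem makes these differences decay geometrically on a smaller complex neighbourhood. So $\tau_j$ converges there to a holomorphic matrix $\tau$, equal to $\sigma(f(z))$ on the interval. Finally, $f=\tau_{01}/\tau_{00}$, and $\tau_{00}$ has no zero on the interval. $\square$

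### B. The example of the hyperbolic tangent

For $F(z)=\tanh(kz)$ with $k\ge1$,
$$\Lambda=\max_{|z|\le1}\frac{|F'(z)|(1+z^2)}{1+F(z)^2}=\max_{|z|\le1}\frac{k(1+z^2)}{\cosh2kz}=k .$$
At unit gain, therefore, any fixed fraction below one of the input qubits can be turned into activated qubits with exponentially small error.

The function $\tanh(2z)$ tested in Ref. [1] has a Taylor series that diverges for $|z|>\pi/4$. Theorem 2 realizes it on all of $[-1,1]$ at any cost above four input qubits per output, and four is optimal.

For $L$ such neurons in a chain, $\Lambda\ge k^L$, so the yield is at most $k^{-2L}$. Some exponential dependence on depth in Corollary 1.1 is thus unavoidable.

## VII. Conclusions

For real data stored with a reference amplitude, an analytic layer can be applied without postselection to copies of its input. The cost is independent of the widths and linear in $m+\log(1/\varepsilon)$. Neither the suppression $2^{-d/2}$ nor the restriction to one disc of convergence in Ref. [1] is intrinsic.

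The remaining restrictions are necessary. Logarithmic cost requires analyticity, the three standard activations require order $k^2(m+\log(1/\varepsilon))$ copies, and the asymptotic yield of a fixed analytic network is $\Lambda^{-2}$.

The channel of Theorem 1 comes from a minimax argument, and we have not bounded its number of gates. Whether it has an efficient circuit for wide layers remains open.
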